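# Training Without Waiting: Minimax Bias, Model Averaging and Staleness on Smooth Strongly Convex Problems

Claude

*Autonomous unpublished manuscript*

## 1 Motivation and Background

At every synchronization point, a cluster waits for its stragglers. Wang, Ma and Jin [15] shorten this wait by folding late gradients into later updates. Their guarantee for stochastic gradient descent (SGD), Theorem 4 of [15], has an unusual form: with step sizes that do not vanish, the *mean* of the iterate converges to the minimizer $w^*$. Such a guarantee would remove the need to synchronize, because workers could run independently and be averaged once at the end. We show in Section 2.2 that it is false. This leaves two questions. How close to $w^*$ can any algorithm bring its mean? And how much synchronization do $n$ workers need for *linear speedup*, meaning an $n$-fold reduction in squared error?

The closest work on averaging is by Zhang, Duchi and Wainwright [18]. With $T$ samples per worker and smooth sample losses, they bound the squared error by $O(1/(nT))$ plus a remainder. The remainder is $O(T^{-3/2})$ for SGD, $O(T^{-2})$ for empirical minimizers, and $O(T^{-3})$ with a bias correction and one more derivative. The lower bounds on the bias in [11, 18] concern particular estimators, and [12] gives an asymptotic guarantee for averaged SGD. Multilevel estimators [1] have small expected cost, but their bias guarantee is of order $T^{-1/2}$ when no run may exceed $T$ steps.

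For $R$ rounds of communication, Woodworth et al. [16] determine the smooth convex rate up to logarithms. The round-dependent term of their strongly convex lower bound decays like $n^{-R/\sqrt\kappa}$, where $\kappa$ is the condition number. They leave a gap when higher derivatives are bounded.

We treat the strongly convex case at every order of smoothness. Suppose that the dimension is $d\le T$, the gradient has $p$ bounded derivatives, and the noise has bounded covariance. Constants may depend on $p$, the condition number and the other regularity bounds, but never on $d,T,n,R$.

- **Averaging (Theorems 2 and 3).** Over all local algorithms, the minimax squared error of the average of $n$ independent runs has order
$$\frac d{nT}+\Big(\frac dT\cdot\frac d{d+\ell}\Big)^p,\qquad \ell=\min\Big\{T,\ \log_+\big(n(d/T)^{p-1}\big)\Big\}. \tag{1}$$
Thus the smallest worst-case bias has order $(d/T)^p$, and averaging gives linear speedup exactly up to $n\asymp(T/d)^{p-1}$ workers.
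- **Any master (Theorem 4).** If $d\ge\log(nT)$, a master that receives every gradient at the end cannot improve on (1).
- **Rounds and staleness (Corollary 1).** Suppose also that $T$ exceeds a fixed power of $2d$. The number of rounds needed for linear speedup is $\Theta(1+\log n)$ for $p=1$, and $\log_p(1+\log n/\log T)+O(1)$ for $p\ge2$. The largest tolerable staleness has the order of $T$ divided by this number.

Several of our tools have earlier sources. Unbiased estimation of polynomial approximations, and the logarithmic gain it brings, comes from [2, 7]. Taylor corrections, bump constructions and remainders of order $(d/T)^p$ are familiar in functional estimation [6, 9]. Polynomial kernels on spheres go back to [10], simulation with signed weights appears in quantum error mitigation [13], and nested hard instances appear in [4]. Our main new device is Lemma 3. It uses $N$ noisy gradients to imitate, exactly in expectation, an unbiased gradient with error of order $d/N$ instead of $\sqrt{d/N}$.

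## 2 Theoretical Analysis

### 2.1 Setting

Fix $0<a<b$, $L>0$ and an integer $p\ge1$, and put $\mu=(a+b)/2$. Positive constants $c,C$ depend only on $a,b,L,p$ and may change from line to line. Norms are Euclidean or operator norms, and $\log_+=\max\{0,\log\}$. We assume $T\ge d$ throughout and count only oracle calls.

**Definition 1.** *Instance.* An instance consists of a function $f\in C^{p+1}(\mathbb R^d)$ and an oracle. The gradient $g=\nabla f$ and the minimizer $w^*$ satisfy
$$aI\preceq Dg\preceq bI,\qquad \|D^jg\|\le L\quad(2\le j\le p),\qquad \|w^*\|\le1.$$
A call at $w$ returns a fresh sample from a law that depends only on $w$, with mean $g(w)$ and covariance at most $I$.

The unit radius and unit noise level are normalizations. Every instance has *generalized curvature* in $[a,b]$ in the sense of [15, 17]: $g(w)=H(w)(w-w^*)$ for a symmetric matrix $H(w)$ with spectrum in $[a,b]$.

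**Definition 2.** *Averaging Risk.* A local rule is a randomized adaptive algorithm that makes at most $T$ calls and has an integrable output $W$. Its risk is the mean squared error of the average of $n$ independent runs. The minimax risk is
$$\mathcal A_p(d,T,n)=\inf_{\text{rules}}\ \sup_{\text{instances}}\Big\{\|\mathbf EW-w^*\|^2+\frac1n\mathbf E\|W-\mathbf EW\|^2\Big\}.$$
For $n=\infty$ we omit the second term and set $\ell=T$.

### 2.2 One-dimensional Case

With weights that depend on the age of a gradient, as in the examples of [15], the stochastic update of that paper is
$$w_{t+1}=w_t-\sum_{j=0}^{k-1}\alpha_jX_{t-j}. \tag{2}$$
Here $X_t$ is the oracle's answer at $w_t$, and the starting point is fixed. The bias of constant-step SGD is well known [3]. Stale gradients do not remove it.

**Theorem 1.** *There is an instance with $d=1$ on which $\mathbf Ew_t\not\to w^*$ for every choice of $\alpha_0>0$ and $\alpha_1,\dots,\alpha_{k-1}\ge0$.*

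*Proof.* Let $\phi(w)=\sqrt{1+w^2}-1$ and $g(w)=\mu w+\epsilon\phi(w)$, with standard Gaussian noise. For small $\epsilon>0$ this is an instance with $w^*=0$.

Suppose $\mathbf Ew_t\to0$. Taking expectations in (2) gives $\sum_j\alpha_j\mathbf E\phi(w_{t-j})\to0$, so $\mathbf E\phi(w_t)\to0$. But given the past, $w_{t+1}$ is Gaussian with variance $\alpha_0^2$. Hence $\mathbf E\phi(w_{t+1})\ge\phi(\alpha_0/2)/2$, a contradiction. □

### 2.3 High Dimensional Case

We now bound all local rules from below. Fix a smooth function $\varphi$ that equals $1$ on $[0,1/4]$ and $0$ on $[1,\infty)$. For $\|u\|\le1$ define the bump
$$\chi_u(x)=\langle u,x\rangle\,\varphi(\|x\|^2).$$
Its derivatives up to order $p+1$ are bounded independently of $d$. Its gradient equals $u$ when $\|x\|\le1/2$.

**Theorem 2.** *For all $T\ge d$ and $1\le n\le\infty$,*
$$\mathcal A_p(d,T,n)\ge c\Big[\frac d{nT}+\Big(\frac{d^2}{T(d+\ell)}\Big)^p\Big].$$

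*Proof.* For $f(w)=\frac\mu2\|w-\theta\|^2$ with standard Gaussian noise, the calls amount to $nT$ Gaussian observations of $\theta$. The minimax squared error for a Gaussian mean in the unit ball is at least $c\min\{1,d/(nT)\}$, by Assouad's lemma [14]. This gives the first term.

For the second term, we show that the mean of $W$ depends almost polynomially on a parameter, while $w^*$ does not. Put
$$m=\lceil d+\ell\rceil\le2T,\qquad \lambda=\epsilon_0\sqrt{m/T},\qquad h=\frac{\lambda d}{36\mu m},\qquad \eta=\epsilon_1h^p.$$
Choose $\epsilon_0$ so that $\sqrt2\epsilon_0\le\min\{1,\mu\}/2$ and $2e\epsilon_0^2\le1/e$. Then $h\le1$. The constant $\epsilon_1$ will be taken small.

*The objectives.* Let $\theta_1,\dots,\theta_N$ be a maximal $2\mu h$-separated subset of the cube $\Theta=[-\lambda/\sqrt d,\lambda/\sqrt d]^d$. The unit ball has volume at most $(2\pi e/d)^{d/2}$, so
$$N\ge\Big(\frac{\lambda}{6\mu h}\Big)^d=\Big(\frac{6m}d\Big)^d>\binom{m+d}d.$$
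The right side is the dimension of the space of polynomials of degree at most $m$. Hence some nonzero vector $(\beta_j)$ satisfies $\sum_j\beta_jP(\theta_j)=0$ for every such polynomial $P$. Choose signs $\sigma_j$ with $\sigma_j\beta_j=|\beta_j|$. Then
$$\max_j|P(\theta_j)-\sigma_j\eta|\ge\eta\qquad\text{whenever }\deg P\le m. \tag{3}$$

Define
$$\psi(w)=-\mu\eta h\sum_j\sigma_j\chi_{e_1}\Big(\frac{w-\theta_j/\mu}h\Big),\qquad f_\theta^\psi(w)=\frac\mu2\|w\|^2-\langle\theta,w\rangle+\psi(w).$$
Let $f^0_\theta$ be the same function without $\psi$. The bumps do not overlap, so $\|D^k\psi\|\le C\epsilon_1h^{p+1-k}$ for $1\le k\le p+1$. For small $\epsilon_1$ and $\theta\in\Theta$, both functions therefore satisfy Definition 1, with minimizers within $C\eta$ of $\theta/\mu$. At $\theta=\theta_j$ their minimizers are exactly $\theta_j/\mu+\sigma_j\eta e_1$ and $\theta_j/\mu$.

*The oracle.* Let $Y$ take each of the $2d$ values $y=\pm\sqrt{d/2}\,e_i$ with probability $(1+2\langle\theta,y\rangle)/(2d)$. Then $\mathbf E_\theta Y=\theta$ and $\mathbf E_\theta YY^\top=I/2$. The oracle for $f^\psi_\theta$ returns
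$$\mu w+\nabla\psi(w)-Y+Z,$$
where $Z\sim N(0,I/2)$ is independent of $Y$. The oracle for $f^0_\theta$ omits $\nabla\psi$.

*The mean of the output.* Suppose a rule has risk at most $\eta^2/16$ on all these instances. Draw $\mathbf Y=(Y_1,\dots,Y_T)$ in advance. Given $\mathbf Y$, the law of the run does not depend on $\theta$. For the first coordinate $W_1$ of the output, put
$$\Delta(\mathbf Y)=\mathbf E^\psi[W_1\mid\mathbf Y]-\mathbf E^0[W_1\mid\mathbf Y],$$
$$F(\theta)=\mathbf E_\theta\Delta=\mathbf E_0\Big[\Delta\prod_{t=1}^T(1+2\langle\theta,Y_t\rangle)\Big]. \tag{4}$$
Both biases are at most $\eta/4$, so $|F(\theta_j)-\sigma_j\eta|\le\eta/2$. If $\ell=T$, then $\deg F\le m$, which contradicts (3).

Let $\ell<T$. Given $\mathbf Y$, the runs with and without $\psi$ have Kullback–Leibler divergence at most $CT\eta^2$. The Cauchy–Schwarz inequality and the bound of the squared Hellinger distance by this divergence give
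$$\Delta^2\le CT\eta^2\big(\mathbf E^\psi[W_1^2\mid\mathbf Y]+\mathbf E^0[W_1^2\mid\mathbf Y]\big).$$
At $\theta=0$, the risk bound gives $\mathbf E\|W\|^2\le Cn\eta^2$ for both runs. Since $h^2\le Cd/T$,
$$\mathbf E_0\Delta^2\le CTn\eta^4\le C\epsilon_1^2\,d\,n(d/T)^{p-1}\eta^2\le C\epsilon_1^2e^m\eta^2. \tag{5}$$

Expand the product in (4) by degree in $\theta$. The parts are orthogonal under $\mathbf E_0$. For $k>m$ and $\theta\in\Theta$, the part of degree $k$ has second moment
$$\binom Tk(2\|\theta\|^2)^k\le(2eT\lambda^2/k)^k\le e^{-k}.$$
By (5), deleting all degrees above $m$ changes $F$ by at most $C\epsilon_1\eta$ on $\Theta$. For small $\epsilon_1$ this is less than $\eta/4$, which again contradicts (3).

So the minimax risk is at least $\eta^2/16$, which has the order of the second term. □

### 2.4 Removing Bias with Accurate Gradients

The matching algorithm has two layers. The upper layer issues *requests* $(w,\delta)$ for the gradient at $w$ with accuracy $\delta\le1$. An answer $g(w)+\xi$ has relative error $\rho=\|\xi\|/\delta$. Answers are *valid* if they are drawn afresh from laws that depend only on the request and meet the condition for its type:

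- **centered:** $\mathbf E\xi=0$ and $\mathbf E\rho^2\le1$;
- **robust:** $\mathbf E\rho^{2p}\le1$.

Either type can be answered with $Cd/\delta^2$ calls, and we call such answers *ordinary*. A batch mean serves for a centered request.

For a robust request we use the median method [5]. Take $4p+1$ independent batch means, each with mean squared error at most $v^2$. Select the one that is the center of the smallest ball containing a majority of them. If a majority lie within $u$ of $g(w)$, the selected mean lies within $3u$. This fails with probability at most $2^{4p+1}(v/u)^{4p+2}$, so $v=c\delta$ suffices.

Call a polynomial in the relative errors $\rho_i$ *tame* if:

- its coefficients are nonnegative and sum to at most $C$;
- it has degree at most $1$ in each centered variable and at most $p$ in each robust variable.

With valid answers, each monomial has $L^2$ norm at most $1$, by conditioning backward from the last request. A tame polynomial then has $L^2$ norm at most $C$.

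**Lemma 1.** *There are constants $h_0\in(0,1)$ and $C_1$ such that, for each $0<h\le h_0$, some deterministic procedure with output $W_0$ has the following properties.*

1. *The number, types and accuracies $\delta_i$ of its requests are fixed in advance, and $\sum_i1/\delta_i\le C_1/h$. All requested points have norm at most $C$.*
2. *For arbitrary answers, $\|W_0-w^*\|\le h\Psi$ for a tame polynomial $\Psi$.*
3. *For valid answers, $\|\mathbf EW_0-w^*\|\le Ch^p$.*

*Proof.* Put $\gamma=1-a/(2b)$.

*Pilot.* Start at $z_0=0$. Let $\hat g_i$ answer the robust request $(z_i,\gamma^i)$, and let $z_{i+1}$ be the projection of $z_i-\hat g_i/b$ onto the unit ball. Then
$$\|z_{i+1}-w^*\|\le(1-a/b)\|z_i-w^*\|+\gamma^i\rho_i/b.$$
Let $z$ be the first iterate $z_i$ with $\gamma^i\le h$. Since $1-a/b<\gamma$, summing gives $\|z-w^*\|\le h\Lambda$ for a tame affine polynomial $\Lambda\ge1$.

If $p=1$, output $z$. Otherwise put $y=g(z)$ and $H=Dg(z)$. All later requests are centered, and expectations below are conditional on the pilot.

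*Derivatives.* Choose $c_0,\dots,c_{p-1}$ so that $\sum_ic_iP(i)=P'(0)$ for every univariate polynomial of degree below $p$. For $1\le j<p$ and $t>0$ define
$$\widehat D_j^t[v_1,\dots,v_j]=\frac{\prod_i\|v_i\|}{t^j}\sum_{\alpha\in\{0,\dots,p-1\}^j}c_{\alpha_1}\cdots c_{\alpha_j}\ \hat g\Big(z+t\sum_i\alpha_i\frac{v_i}{\|v_i\|}\Big). \tag{6}$$
Each $\hat g$ is a separate answer with accuracy $\epsilon t$, where $\epsilon$ is a small constant. A zero vector is assigned an arbitrary direction. By Taylor's theorem,
$$\widehat D_j^t[v]=D^jg(z)[v]+\Big(B+t^{-j}\sum_\alpha c_{\alpha_1}\cdots c_{\alpha_j}\xi_\alpha\Big)\prod_i\|v_i\|, \tag{7}$$
where $\|B\|\le Ct^{p-j}$ and $B$ does not depend on the errors $\xi_\alpha$.

*Inverse Hessian.* Let $J$ be the least integer with $\gamma^J\le h^p$. For $i<J$ put $t_i=h\gamma^{-i/(2p)}\le\sqrt h$. Given $v$, compute
$$x_0=v,\qquad x_{i+1}=x_i-\frac1b\widehat D_1^{t_i}[x_i],\qquad \widehat{H^{-1}}[v]=\frac1b\sum_{i<J}x_i.$$
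If $\bar\rho_i$ is the average relative error in step $i$, then (7) gives
$$\|x_{i+1}\|\le(1-a/b+C\sqrt h+C\epsilon\bar\rho_i)\|x_i\|.$$
Choose $h_0$ and $\epsilon$ so that this factor is at most $\gamma$ when $\bar\rho_i=1$. Then $\|x_i\|$ is at most $\|v\|$ times a tame polynomial whose coefficients sum to at most $\gamma^i$. For valid answers,
$$\mathbf Ex_{i+1}=(I-H/b)\mathbf Ex_i+r_i,\qquad \|r_i\|\le Ct_i^{p-1}\gamma^i\|v\|\le Ch^{p-1}\gamma^{i/2}\|v\|.$$
Summing over $i$ yields
$$H\,\mathbf E\widehat{H^{-1}}[v]=v-\mathbf Ex_J+\sum_{i<J}r_i=v+O(h^{p-1}\|v\|).$$

Use (6) with $t=h$ for $2\le j<p$. Each of the maps $A=H^{-1}$ and $A=D^jg(z)$ now has an implementation satisfying
$$\|\widehat A[v]\|\le h\Phi\prod_i\frac{\|v_i\|}h,\qquad \|\mathbf E\widehat A[v]-A[v]\|\le Ch^p\prod_i\frac{\|v_i\|}h. \tag{8}$$
Here $\Phi$ is tame in the implementation's own errors. The first bound holds for arbitrary answers and the second for valid ones. The reciprocal accuracies of each implementation sum to at most $C/h$, as do those of the pilot.

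*Taylor correction.* The curve $w(t)=g^{-1}((1-t)y)$ runs from $z$ to $w^*$ and satisfies $w'(t)=-Dg(w(t))^{-1}y$. By repeated differentiation, $w^{(k)}(t)$ is a fixed finite linear combination of expressions. Each is built from $k$ copies of $y$ by applying $(Dg)^{-1}$ and $D^jg$, $2\le j\le k$, at $w(t)$. Thus $\|w^{(p)}(t)\|\le C\|y\|^p$, and
$$\Big\|w^*-z-\sum_{k=1}^{p-1}\frac{w^{(k)}(0)}{k!}\Big\|\le Ch^p\Lambda^p. \tag{9}$$

Estimate each expression $F$ in this sum as follows. Replace every copy of $y$ by its own answer to the request $(z,h)$. Replace every map by its implementation, always using new requests. If $F$ contains $k$ copies of $y$, then
$$\|F\|\le Ch\Lambda^k,\qquad \|\widehat F\|\le h\Lambda^k\Phi_F,\qquad \|\mathbf E\widehat F-F\|\le Ch^p\Lambda^k, \tag{10}$$
where $\Phi_F$ is tame in the centered errors used for $F$. As before, only the last bound needs valid answers.

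We prove (10) by induction on the expression. It is immediate for $F=y$. For $F=A[F_1,\dots,F_j]$, the first two bounds follow from $\|A\|\le C$ and (8). The $\widehat F_i$ are independent, so (8) also gives
$$\mathbf E\widehat F=A[\mathbf E\widehat F_1,\dots,\mathbf E\widehat F_j]+O(h^p\Lambda^k).$$
Replacing the arguments by $F_i$, one at a time, gives the third bound.

Let $W_0$ be $z$ plus the estimated sum. It uses a bounded number of implementations, which proves property 1. Properties 2 and 3 follow from (9) and (10), since $\Lambda^p$ is tame. □

### 2.5 Simulating Accurate Gradients

Ordinary answers allow $h\asymp\sqrt{d/T}$. To go further, the lower layer attaches signed weights to its answers. We first need an estimate for polynomials of an unknown mean.

**Lemma 2.** *Let $X_1,\dots,X_N$ be i.i.d. with mean $g$ and covariance at most $I$. Every real polynomial $P$ of degree at most $N$ has an estimator $\widetilde P=\widetilde P(X_1,\dots,X_N)$, linear in $P$, with $\widetilde1=1$ and*
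$$\mathbf E\widetilde P=P(g),\qquad \mathbf E\widetilde P^2\le\mathbf E\big|P(g+\sqrt{e/N}\,\zeta)\big|^2.$$
*Here $\zeta$ has independent standard complex Gaussian coordinates.*

*Proof.* Take the polar form of $P$: the unique symmetric function, affine in each argument, with $\widetilde P(x,\dots,x)=P(x)$. Write $P(g+x)=\sum_kA_k[x,\dots,x]$ with symmetric tensors $A_k$. By uniqueness,
$$\widetilde P=\sum_k\binom Nk^{-1}\sum_{i_1<\dots<i_k}A_k[X_{i_1}-g,\dots,X_{i_k}-g].$$
The summands are orthogonal, and those with $k\ge1$ are centered. Since $N!/(N-k)!\ge(N/e)^k$,
$$\mathbf E\widetilde P^2\le\sum_k\binom Nk^{-1}\|A_k\|_F^2\le\sum_k(e/N)^kk!\,\|A_k\|_F^2,$$
where $\|\cdot\|_F$ is the Frobenius norm. The variables $A_k[\zeta,\dots,\zeta]$ are orthogonal with second moments $k!\|A_k\|_F^2$. So the last sum is the claimed Gaussian expectation. □

**Lemma 3.** *Let $0<\delta\le s\le1$, and suppose $\|g\|\le G$ for a known constant $G\ge1$. From at most $Cd/(\delta s)$ i.i.d. samples with mean $g$ and covariance at most $I$, one can generate a real weight $\omega$ and a vector $V$ such that:*

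1. *$\mathbf E[\omega\phi(V)]=\int\phi\,dQ$ for every bounded measurable $\phi$, where $Q$ is a probability law with mean $g$ and $\int\|v-g\|^{2p}\,dQ(v)\le\delta^{2p}$;*
2. *$\mathbf E\big[\omega^2(1+\|V-g\|/\delta)^{2p}\big]\le e^{Cds/\delta}$.*

*Here $C$ may also depend on $G$.*

*Proof.* Dividing the samples and $\delta$ by $2G$, we may assume $\|g\|\le1/2$. Let $\nu$ be the least odd integer above $C_2/\delta$, for a large constant $C_2$. Put
$$k=d+2p,\qquad q(t)=\frac{\sin(\nu\arcsin t)}{\nu t}.$$
This is an even polynomial of degree $\nu-1$. On $[0,1/2]$ it satisfies $|q(t)|\le\min\{1,1/(\nu t)\}$, and $q(t)\ge1/2$ when $\nu t\le1$.

*A polynomial kernel.* For $x,u$ on the unit sphere of $\mathbb R^{d+1}$, let
$$K(x,u)=Z^{-1}q(\|x-u\|/4)^{2k},\qquad U=\nu\|x-u\|/4,$$
where $Z$ makes $K(x,\cdot)$ a probability density. By symmetry $Z$ does not depend on $x$.

Let $S$ be the area of the cap $\{U\le1\}$. Then $Z\ge4^{-k}S$. For $\lambda\ge1$, the cap $\{U\le\lambda\}$ has area at most $(2\lambda)^dS$. This holds because the area of a cap, divided by the $d$th power of its geodesic radius, is nonincreasing. Hence the shell $\{\lambda<U\le2\lambda\}$ has probability at most
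$$(4\lambda)^d(2/\lambda)^{2k}=(16/\lambda)^d(2/\lambda)^{4p}.$$
Summing over dyadic shells gives
$$\int(1+U)^{2p}K(x,u)\,du\le C,\qquad \int(1+U)^{2p-2k}\,du\le C^dZ. \tag{11}$$
By symmetry, $K(x,\cdot)$ has mean $\beta x$ for a known number $\beta$. By (11), $0\le1-\beta\le C/\nu^2\le1/2$.

Lift $g$ to the two points $x_\pm=(g,\pm\sqrt{1-\|g\|^2})$, and write $U_\pm$ for the corresponding values of $U$. Put
$$P_u(g)=\tfrac12K(x_+,u)+\tfrac12K(x_-,u),\qquad V(u)=(u_1,\dots,u_d)/\beta.$$
The kernel is a polynomial in $\|x-u\|^2=2-2x\cdot u$. Odd powers of the square root cancel in the average, so $P_u$ is a polynomial in $g$ of degree at most $k\nu$.

Let $Q$ be the law of $V(u)$ when $u$ has density $P_u(g)$. Its mean is $g$. For both signs,
$$\|V(u)-g\|\le C(1+U_\pm)/\nu. \tag{12}$$
By (11), $Q$ has the required moment bound when $C_2$ is large.

*Growth at complex arguments.* For $t\in[0,1/2]$ and $\epsilon\in\mathbb C$, we claim that
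$$|q(t+\epsilon)|\le\frac{Ce^{7\nu|\epsilon|}}{1+\nu t}. \tag{13}$$
The numerator of $q$ is, up to sign, the Chebyshev polynomial of degree $\nu$. Its modulus at $z=t+\epsilon$ is at most $e^{6\nu|\epsilon|}$. For $|\epsilon|\le1/4$, this follows from $|\operatorname{Im}\arcsin z|\le2|\epsilon|$. Otherwise it follows from the bound $(1+2|z|)^\nu$ and $|z|\le3|\epsilon|$. On the disc $\nu|z|\le1$, the maximum principle gives $|q(z)|\le e^6$. Combining these bounds with $1+\nu t\le(1+\nu|z|)e^{\nu|\epsilon|}$ proves (13).

We also use a fact about square roots. If $r,v\ge0$, $\operatorname{Re}\tau\ge0$ and $|\tau^2-r^2|\le2rv+v^2$, then $|\tau-r|\le3v$. This follows from $|\tau+r|\ge\max\{r,|\tau-r|\}$, treating $v\le r$ and $v>r$ separately.

Let $\zeta\in\mathbb C^d$, and extend the dot product bilinearly. Since $\|g\|\le\sqrt{1-\|g\|^2}$, the square root fact shows that $g+\zeta$ has complex lifts $x'_\pm$ with $x'_\pm\cdot x'_\pm=1$ and $\|x'_\pm-x_\pm\|\le4\|\zeta\|$. Applied again, it shows that
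$$2-2x'_\pm\cdot u=(x'_\pm-u)\cdot(x'_\pm-u)$$
has a square root within $12\|\zeta\|$ of $\|x_\pm-u\|$. Now (13) yields
$$|P_u(g+\zeta)|\le C^dZ^{-1}e^{Ck\nu\|\zeta\|}\sum_\pm(1+U_\pm)^{-2k}.$$

*Sampling.* Apply Lemma 2 with $N=\lceil k\nu/s\rceil\le Cd/(\delta s)$ samples. A standard complex Gaussian vector satisfies $\mathbf Ee^{\lambda\|\zeta\|}\le2^de^{\lambda^2/2}$. Both $(k\nu)^2/N$ and $d$ are at most $Cds/\delta$. Therefore
$$\|\widetilde P_u\|_{L^2}\le e^{Cds/\delta}Z^{-1}\sum_\pm(1+U_\pm)^{-2k}. \tag{14}$$

Put $M=\int|\widetilde P_u|\,du$. Since $\int P_u\,du$ is the constant polynomial $1$, we have $M\ge1$. Draw $u$ with density $|\widetilde P_u|/M$, and return $V=V(u)$ and $\omega=M\operatorname{sign}\widetilde P_u$. Property 1 follows from $\mathbf E\widetilde P_u=P_u(g)$.

For property 2, write $\Gamma(u)=(1+\|V(u)-g\|/\delta)^{2p}\ge1$. Minkowski's inequality gives
$$\mathbf E[\omega^2\Gamma]=\mathbf E\Big[M\int|\widetilde P_u|\,\Gamma\,du\Big]\le\Big(\int\|\widetilde P_u\|_{L^2}\,\Gamma\,du\Big)^2.$$
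By (11), (12) and (14), this is at most $e^{Cds/\delta}$. □

### 2.6 The Optimal Local Rule

**Theorem 3.** *For all $T\ge d$ and $1\le n\le\infty$,*
$$\mathcal A_p(d,T,n)\le C\Big[\frac d{nT}+\Big(\frac{d^2}{T(d+\ell)}\Big)^p\Big].$$

*Proof.* For $m\in[d,T]$ and a large constant $C_3$, put
$$s=\sqrt{m/T},\qquad h=\frac{C_3d}{\sqrt{mT}}.$$
If $h>h_0$, output $0$, whose error is at most $1\le C\min\{h,h^p\}$.

Otherwise run Lemma 1. Its requested points are bounded, so their gradients are bounded by a constant. Give ordinary answers, with weight $1$, when $\delta_i>s$. Use Lemma 3 when $\delta_i\le s$. Let $\omega$ be the product of all the weights.

Request $i$ costs at most $Cd/(\delta_is)$ calls in either case. For large $C_3$, the total cost and the total exponent from Lemma 3 satisfy
$$\sum_i\frac{Cd}{\delta_is}\le\frac{CC_1T}{C_3}\le\frac T2,\qquad \sum_i\frac{Cds}{\delta_i}\le\frac{CC_1m}{C_3}\le\frac m2. \tag{15}$$

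*Case $\ell\le d$.* Take $m=d$. Then $\delta_i\ge h/C_1>s$, so all answers are ordinary. Lemma 1 gives
$$\|\mathbf EW_0-w^*\|\le C(d/T)^{p/2},\qquad \mathbf E\|W_0-w^*\|^2\le Cd/T. \tag{16}$$
This proves the theorem in this case. We call this rule the *basic rule*.

*Case $\ell>d$.* Take $m=\ell$. Use the remaining $T/2$ calls for an independent run of the basic rule, with output $z'$. Return
$$W=z'+\omega(W_0-z').$$

Apply property 2 of Lemma 3 backward from the last request. By (15), every monomial of a tame polynomial, multiplied by $\omega$, has second moment at most $e^{m/2}$. Hence
$$\mathbf E\omega^2\le e^{m/2},\qquad \mathbf E\big[\omega^2\|W_0-w^*\|^2\big]\le Ch^2e^{m/2}.$$
Since $W-w^*=(1-\omega)(z'-w^*)+\omega(W_0-w^*)$, it follows that $\mathbf E\|W-w^*\|^2\le Ce^{\ell/2}d/T$.

Apply property 1 of Lemma 3 in the same way. The $\omega$-weighted law of all the answers is exactly the law of a run in which each simulated answer is drawn from its $Q$. That run has valid answers. Thus $\mathbf E\omega=1$, and by Lemma 1,
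$$\|\mathbf EW-w^*\|=\|\mathbf E[\omega W_0]-w^*\|\le Ch^p.$$
Finally, $n\ge e^\ell(T/d)^{p-1}$. The risk is therefore at most
$$C\Big(\frac{d^2}{\ell T}\Big)^p+Ce^{-\ell/2}\Big(\frac dT\Big)^p\le C\Big(\frac{d^2}{\ell T}\Big)^p.\qquad\square$$

**Example 1.** *Convergence of the Mean.* Taking $n=\infty$ gives
$$\inf_{\text{rules}}\ \sup_{\text{instances}}\|\mathbf EW-w^*\|\asymp(d/T)^p.$$
So no algorithm makes its mean converge geometrically, uniformly over the class. For $p=1$, the optimal bias has the order of the *square* of the optimal root mean squared error of one run.

**Example 2.** *Generalized Curvature.* For $p=1$, the upper bound uses only $\|w-g(w)/b-w^*\|\le(1-a/b)\|w-w^*\|$ and $\|g(w)\|\le b\|w-w^*\|$. So (1) remains the minimax rate when the Hessian bounds are replaced by generalized curvature in $[a,b]$, with symmetric $H(w)$. The best speedup from averaging is then of order $1+\min\{T,\log n\}/d$.

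**Example 3.** *Linear Speedup.* Put $x=n(d/T)^{p-1}$. The ratio of the second term of (1) to the first lies between $x/(1+\log_+x)^p$ and $x$. Hence averaging gives linear speedup if and only if $n=O((T/d)^{p-1})$. The basic rule suffices in this range, and it needs no integration over a sphere.

## 3 Extension to Several Rounds and Stale Gradients

We now let the workers communicate, and we let the master do more than average.

**Definition 3.** *Protocol.* A protocol has $R$ rounds of predetermined lengths $T_1+\dots+T_R\le T$. In round $j$, each of $n$ workers makes up to $T_j$ calls. A call may depend on shared randomness, on all answers from earlier rounds, and on that worker's own earlier answers. The output is an arbitrary function of all answers and the randomness. Let $\mathcal S_p(d,T,n,R)$ be the minimax mean squared error of such protocols.

**Theorem 4.** *If $T\ge d\ge\log(nT)$, then for every $R\ge1$,*
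$$\mathcal S_p(d,T,n,R)\ge c\,\frac d{nT}+\begin{cases}c^R\,d/T,&p=1,\\ (c\,d/T)^{p^R},&p\ge2.\end{cases}$$
*In particular, in this range $\mathcal S_p(d,T,n,1)\asymp\mathcal A_p(d,T,n)\asymp d/(nT)+(d/T)^p$.*

*Proof.* The first term follows as in Theorem 2. For the second, we nest $R$ bumps so that a round is unlikely to uncover more than one. For a small constant $\epsilon$, put
$$\eta_0=\tfrac12\sqrt{d/T},\qquad h_j=\epsilon\eta_{j-1},\qquad \eta_j=\epsilon h_j^p.$$
Draw $u_1,\dots,u_{R+1}$ independently and uniformly from the unit ball. Set $\theta_0=0$ and $\theta_j=\theta_{j-1}+\eta_{j-1}u_j$. Define $f_j(w)=\frac\mu2\|w-\theta_j\|^2$ for $j=0,1$, and
$$f_{j+1}(w)=f_j(w)-\mu\eta_jh_j\,\chi_{u_{j+1}}\Big(\frac{w-\theta_j}{h_j}\Big)\qquad(1\le j\le R).$$

The ball $B(\theta_{j+1},h_{j+1})$ lies inside $B(\theta_j,h_j/2)$, where the preceding bump is linear. Thus the Hessians of the bumps have disjoint supports. For small $\epsilon$, the function $f_{R+1}$ with standard Gaussian noise is an instance, and its minimizer is $\theta_{R+1}$. It agrees with $f_j$ outside $B(\theta_j,h_j)$.

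Consider a modified run that answers round $j$ using $f_j$, with the same noise as the true run. The two runs coincide unless, for some $j$, a round-$j$ call of the modified run falls in $B(\theta_j,h_j)$.

In the modified run, condition on $u_1,\dots,u_{j-1}$, the shared randomness and all rounds before $j$. Then $u_j$ is still uniform. Compare one worker's answers in round $j$ with a reference law under which they come from $f_{j-1}$. We have $\|\nabla f_j-\nabla f_{j-1}\|\le C\eta_{j-1}$, with $C$ independent of $\epsilon$. So the Gaussian likelihood ratio has second moment at most $\exp(CT\eta_{j-1}^2)\le e^{Cd}$.

Under the reference law, the calls are independent of $u_j$. Each falls in $B(\theta_j,h_j)$ with probability at most $\epsilon^d$. By Cauchy–Schwarz, its probability of doing so in the modified run is at most
$$(e^C\epsilon)^{d/2}\le e^{-d}/4$$
for small $\epsilon$. There are at most $nT\le e^d$ calls in all, so the two runs coincide with probability at least $3/4$.

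The output of the modified run and $\theta_R$ are jointly independent of $u_{R+1}$. That output therefore lies within $\eta_R/2$ of $\theta_{R+1}$ with probability at most $1/2$. Hence the true run has mean squared error at least $\eta_R^2/16$.

For $p=1$ we have $\eta_R=\epsilon^{2R}\eta_0$. For $p\ge2$ we have $\eta_R\ge(\epsilon^3\eta_0)^{p^R}$. This proves the bound. The last assertion follows from Theorem 3, since averaging is a one-round protocol. □

**Theorem 5.** *Let $T\ge d$. If $p=1$ and $R\le T/4$, then*
$$\mathcal S_1(d,T,n,R)\le C\Big(\frac d{nT}+(1-a/b)^{2R}\,\frac dT\Big).$$
*If $p\ge2$ and $d\ge\log(nT)$, then for a constant $C_4$ and every $R\ge1$,*
$$\mathcal S_p(d,T,n,R)\le C\frac d{nT}+\Big(\frac{(2d)^{C_4}}T\Big)^{p^R}.$$

*Proof.* Let $p=1$ and $\gamma=1-a/(2b)$. Run the basic rule on one worker in round $1$. In round $j\ge2$, take a gradient step of size $1/b$, averaging $\lceil(1-\gamma^2)\gamma^{2(R-j)}T/4\rceil$ calls from each worker. The total length is at most $T$. Step $j$ contracts the $L^2$ error by $1-a/b$ and adds at most $C\gamma^{j-R}\sqrt{d/(nT)}$. Summing proves the first bound.

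Let $p\ge2$. Theorem 3 covers $R=1$, and the output $0$ covers $T<(2d)^{C_4}$. So assume $T\ge(2d)^{C_4}$ with $C_4$ large, and for now $2\le R\le d$. Give the last round length $\lfloor T/2\rfloor$ and each other round length $\lfloor T/(2R)\rfloor$. Put $\sigma=(nT)^{-1/2}$, and let $A$ denote factors of the form $(2d)^C$.

We use the following consequence of the main theorem of [8]. From $N\ge Cd$ i.i.d. vectors with covariance at most $v^2I$, the mean can be estimated within $Cv\sqrt{d/N}$ with probability at least $1-e^{-2d}$. We use this estimator at most $nT$ times, so all uses succeed with probability at least $1-1/(nT)$. We project the final output onto the unit ball, so failure adds at most $4/(nT)$ to the risk. Assume success from now on.

*First round.* Each worker runs the basic rule $\lceil Cd\rceil$ times, with equal budgets of at least $T/A$ calls. The master estimates the mean of these outputs. By (16), its error is at most $A(\sigma+T^{-p/2})$.

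*Later rounds.* Suppose the current point $z$ satisfies $\|z-w^*\|\le\epsilon$ for a known $\epsilon$. Spend half of the round's calls on estimating $g(z)$. The error $\xi$ has norm at most $A\sigma$, and at most $C\sqrt d\,\sigma$ in the last round.

With the other half, evaluate (6) on all tuples of coordinate vectors at scale $t=\max\{\epsilon,\sigma^{1/p}\}$. This needs gradients at no more than $Cd^{p-1}$ points, each of which can be estimated within $A\sigma$. By (7), we obtain $D^jg(z)$ within $At^{p-j}$ for $1\le j<p$. The resulting Taylor polynomial $\widehat P$ satisfies
$$\sup_{B(z,\epsilon)}\|\widehat P-g\|\le\|\xi\|+A\epsilon t^{p-1}\le\|\xi\|+\sigma+A\epsilon^p.$$
The last step uses Young's inequality and enlarges $A$. Let $z'$ minimize $\|\widehat P\|$ on this ball. Since $g(w^*)=0$,
$$a\|z'-w^*\|\le\|g(z')\|\le2(\|\xi\|+\sigma+A\epsilon^p).$$

*The recursion.* Now fix one sufficiently large $A$. Put $\epsilon_0=T^{-1/2}$ and $\epsilon_{j+1}=A(\sigma+\epsilon_j^p)$. The error after round $j<R$ is at most $\epsilon_j$, and the final error is at most $C\sqrt d\,\sigma+A\epsilon_{R-1}^p$.

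Let $B=2^pA$. For large $C_4$ we have $2^{p-1}A(2A\sigma)^p\le\sigma$. Induction on $j$ then gives
$$\epsilon_j\le2A\sigma+B^{-1}(B\epsilon_0)^{p^j},\qquad A\epsilon_j^p\le\sigma+B^{-1}(B\epsilon_0)^{p^{j+1}}.$$
The final squared error is thus at most $Cd/(nT)+(B^2/T)^{p^R}$.

If $R>d$, use only $d$ rounds. For large $C_4$ we have $B^2/T\le1/e$, so the second term is already at most $e^{-d}\le1/(nT)$. □

These bounds determine how stale shared gradients may be. In a *$\tau$-stale system*, where $1\le\tau\le T$, each worker makes at most one call per step for $T$ steps. It can use its own answers immediately, and those of other workers after $\tau$ steps. The master sees all answers at the end.

**Corollary 1.** *Suppose $d\ge\log(nT)$ and $T\ge(2d)^{C_5}$, and fix the target mean squared error $C_0d/(nT)$, where $C_0$ and $C_5$ are sufficiently large constants. The least number of rounds that achieves the target on every instance is*
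$$R^*=\begin{cases}\Theta(1+\log n),&p=1,\\[2pt] \log_p\Big(1+\dfrac{\log n}{\log T}\Big)+O(1),&p\ge2.\end{cases}$$
*The largest staleness at which the target can be achieved is $\Theta(T/R^*)$. The implied constants may depend on $C_0$.*

*Proof.* Solve the bounds of Theorems 4 and 5 for $R$. For $p=1$, the condition $R\le T/4$ holds because $\log n\le d$. For $p\ge2$, both $\log(T/(cd))$ and $\log(T/(2d)^{C_4})$ have order $\log T$. Hence $p^{R^*}\asymp\log(nT)/\log T$.

Cutting time into blocks of length $\tau$ shows that a $\tau$-stale system is a protocol with $\lceil T/\tau\rceil$ rounds. This forces $\tau\le2T/R^*$. Conversely, if $(R-1)\tau\le T/2$, the system can run any $R$-round protocol of total length $\lfloor T/2\rfloor$ by pausing between rounds. Theorem 5 with this budget achieves the target in $O(R^*)$ rounds. □

## 4 Conclusion and Future Work

We started from the claim that SGD with stale gradients converges in the mean, and determined how fast the mean of any algorithm can converge on smooth strongly convex problems. This gave the minimax error of model averaging, up to constants, for every finite order of smoothness, every $T\ge d$ and every number of workers. Under the conditions on $d$ in Corollary 1, we also found how much synchronization linear speedup requires and how much staleness it tolerates.

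Several questions remain:

- Determine the dependence on the condition number $b/a$, which we treated as a constant.
- Close the gap between $d$ and $(2d)^{C_4}$ in Theorems 4 and 5 for $R\ge2$.
- Implement Lemma 3 efficiently. As written, it integrates over a $d$-dimensional sphere.
- Test the basic rule on a cluster with stragglers.
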